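# Gradient Trajectory Rank and Data Selection: Linear and Cubic Sample-Size Laws for Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent proposal for data selection lets the subset size grow linearly with the dimension of the gradient trajectory, in place of the number of parameters. However, the trajectory is produced by training on the subset, so the usual covering argument does not apply to it. We determine the cost of this dependence for smooth losses and runs that stay in a bounded ball. Let $r$ be the rank of the per-example gradients observed during the run, and let $\epsilon$ be the allowed error in the loss.

For convex losses, gradient descent needs only $\tilde O(r/\epsilon^2)$ examples, with polylogarithmic dependence on the training time. The linear dependence on $r$ is optimal. Without convexity, the worst-case size of a random subset is $\tilde\Theta(r^3/\epsilon^2)$, provided each new gradient direction enters with at least inverse-polynomial size. The upper bound covers every optimizer that stays in the span of its gradients. The lower bound holds for plain gradient descent, on a trajectory of stable rank at most two. Finally, a truncated optimizer needs only $\tilde O(r^2/\epsilon^2)$ examples and tolerates approximate rank. None of the upper bounds depends on the parameter dimension.

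## 1 Introduction

**Data selection** replaces an objective $F=\frac1n\sum_i f_i$ by a weighted sum $\tilde F$ over $m\ll n$ examples. The subset is useful if $\tilde F$ remains close to $F$ wherever training goes. Coresets based on sensitivity (Feldman & Langberg, 2011) or loss stratification (Chen, 2009; Huang et al., 2021) ensure this on a whole region of parameters. Their size grows with the dimension $d$. For random subsets this is unavoidable, even with smooth convex losses (Feldman, 2016).

Training may explore far fewer than $d$ directions. The paper *Bridging Between Stable Rank and Data Selection* [SRS] builds on this observation. It stacks the training gradients into a Gradient Trajectory (GT) matrix and proposes a sample size linear in the stable rank of that matrix.

For an $r$-dimensional subspace fixed **before sampling**, a net and Hoeffding's inequality indeed give size $\tilde O(r/\epsilon^2)$. But training follows the gradients of $\tilde F$, so the sample chooses the subspace on which it is tested. Existing tools leave this difficulty open. Stability bounds deteriorate with training time (Hardt et al., 2016). Bounds based on trajectory dimension carry an extra term measuring the dependence between sample and trajectory (Şimşekli et al., 2020; Dupuis et al., 2023).

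### 1.1 The Challenges and Our Contributions

*If training on a subset turns out to use only $r$ gradient directions, how large must the subset be for its loss to be trusted?*

There are two challenges. **First**, there is no fixed subspace to cover. **Second**, a small change in one iterate changes the next gradient direction, and these changes can compound.

For the first challenge, we reconstruct the trained parameter from a few examples and a short message. For the second, we determine how long that message must be. Under convexity, a run can be replayed by a few nonexpansive steps, each using about $r$ examples. Without convexity, about $r^2$ coefficients must be specified, each to about $r$ digits. We show that gradient descent can fill this many digits with information about the sample, and then use that information to overfit.

For smooth losses and bounded runs, the resulting sizes of a uniform sample are as follows. Here $\tilde O$ hides logarithms of the sample size, training time and inverse thresholds.

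| Losses and optimizer | Meaning of $r$ | Sufficient | Necessary |
|---|---|---|---|
| Convex, gradient descent | numerical rank at each step | $\tilde O(r/\epsilon^2)$ | $\Omega(r)$ for small constant $\epsilon$ |
| Nonconvex, gradient descent | exact rank, with inverse-polynomial pivots | $\tilde O(r^3/\epsilon^2)$ | $\Omega(r^3/\epsilon^2)$ |
| Nonconvex, Algorithm 1 | approximate rank of the run | $\tilde O(r^2/\epsilon^2)$ | not determined |

## 2 Preliminaries

Training starts at $\theta_0=0$, and $\mathbb B$ is the unit ball of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants.

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is 1-Lipschitz on $\mathbb R^d$, $\|\nabla f_i(0)\|\le1$, and $|f_i(0)|\le1$.*

Other constants and radii reduce to these by rescaling. On $\mathbb B$ we have $\|\nabla f_i\|\le2$ and $|f_i|\le 5/2$.

A subset consists of independent indices $z_1,\dots,z_m\in[n]$, where $m\ge2$, and fixed positive weights $w_a$ summing to one. We require $\sum_aw_a\Pr[z_a=i]=1/n$ for every $i$. Write
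$$\tilde F=\sum_aw_af_{z_a},\qquad \mathrm{err}(\theta)=|\tilde F(\theta)-F(\theta)|,\qquad m_{\rm eff}=\Big(\sum_aw_a^2\Big)^{-1}.$$
Uniform sampling has $m_{\rm eff}=m$. For the stratified sampler of [SRS], run with replacement, $m_{\rm eff}$ is at least the smallest number of draws from a nonempty stratum.

Gradient descent (GD) means $\theta_{t+1}=\theta_t-\eta\nabla\tilde F(\theta_t)$ with fixed $\eta\in(0,1]$.

**Definition 1** (Per-example GT matrix). *For a run $\theta_0,\dots,\theta_T$, this matrix has rows $\nabla f_{z_a}(\theta_t)$, ordered by $t$ and then by $a$. A row is a **pivot** if it lies outside the span of the preceding rows. The **pivot size** $\gamma$ is the smallest distance from a pivot to that span, capped at 1. A **span run** is one in which each $\theta_t$ lies in the span of the rows from earlier times.*

GD, minibatch SGD on the subset, and their momentum variants produce span runs.

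**Definition 2** (Numerical rank). *Let $r_{\rm num}$ be the least $r\ge1$ such that, for each $t\le T$, some subspace $V_t$ of dimension at most $r$ satisfies*
$$\sum_aw_a\,\mathrm{dist}(\nabla f_{z_a}(\theta_t),V_t)^2\le(\eta T)^{-2}.$$

**Remark 1.** These quantities can be computed from the subset after training. Since $V_t$ may vary with $t$, the numerical rank can be much smaller than the rank of the whole run. The matrix studied in [SRS] is the *averaged* GT matrix, with rows $\nabla\tilde F(\theta_t)$. The stable rank of a matrix $D$ is $\|D\|_F^2/\|D\|_2^2$.

## 3 Method

We replace a fixed net by a family of codes. A **code** consists of a set $I\subseteq[m]$ and a rule that turns $(z_a)_{a\in I}$ into a function $\psi:[n]\to[-b,b]$. Typically, it reconstructs a parameter $\hat\theta$ and returns $\psi(i)=f_i(\hat\theta)$. We use the following weighted form of the sample compression bound (Littlestone & Warmuth, 1986).

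**Lemma 1.** *Fix a finite family $\mathcal C$ of codes with $|I|\le s$. With probability at least $1-\delta$, every decoded function satisfies*
$$\Big|\sum_aw_a\psi(z_a)-\frac1n\sum_i\psi(i)\Big|\le b\,\frac{2\sqrt s+\sqrt{2\ln(2|\mathcal C|/\delta)}}{\sqrt{m_{\rm eff}}}.$$

For unmodified optimizers, codes appear only in the analysis. An optimizer can also be designed to have a short code. Algorithm 1 does this by acquiring new directions only at rounded points.

---

**Algorithm 1** Rank-Truncated Gradient Descent

**Input:** a subset, step size $\eta$, horizon $T$, and threshold $\zeta\in(0,1]$.

Start with $\theta_0=0$ and an empty orthonormal basis. Let $V$ be the span of the current basis and $k$ its size. For $t=0,\dots,T-1$:

1. Round each basis coordinate of $\theta_t$ toward zero to a multiple of $\zeta/(6(k+1))$. Call the result $x$.
2. While some $a$ has $\mathrm{dist}(\nabla f_{z_a}(x),V)>\zeta$, append that gradient's normalized component orthogonal to $V$ to the basis.
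3. Let $\theta_{t+1}$ be the projection of $\theta_t-\eta\nabla\tilde F(\theta_t)$ onto $V\cap\mathbb B$.

**Output:** $\theta_T$ and $V$.

---

Since $\|x-\theta_t\|\le\zeta/6$, the gradient component outside $V$ in step 3 has norm at most $2\zeta$.

## 4 Theoretical Analysis

We state the results and explain their mechanisms here. Complete proofs are in Section B.

### 4.1 The Linear Law for Convex Losses

**Theorem 1.** *Let the losses be convex and satisfy Assumption 1. Fix $\eta\in(0,1]$, $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, if the GD iterates $\theta_0,\dots,\theta_T$ lie in $\mathbb B$, then*
$$\max_{t\le T}\mathrm{err}(\theta_t)\le C\ln^3\!\Big(\frac{2mT}{\delta}\Big)\sqrt{\frac{r_{\rm num}}{m_{\rm eff}}}.$$

*Few time intervals.* We split the run into $O(K\log (2T))$ intervals. Treating the gradient as constant on each one causes total displacement error $O(\log (2T)/\sqrt K)$.

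*Few examples per interval.* About $r_{\rm num}$ examples reproduce the gradient at the end of an interval. A proximal step on their losses crosses the interval without magnifying earlier errors.

*All resolutions together.* The code length grows like $K$ while the error falls like $K^{-1/2}$. Chaining therefore loses only logarithms.

The next example has rank $O(m)$, so the linear dependence is optimal up to logarithms.

**Proposition 1.** *For each $m\ge2$ there are $2m$ convex losses in dimension $O(m)$, satisfying Assumption 1, and a horizon $T=O(m^3)$ with the following property. On every equally weighted subset of size $m$, GD with $\eta=1$ stays in $\mathbb B$ and has $\mathrm{err}(\theta_T)\ge0.003$.*

### 4.2 The Cubic Law for Nonconvex Losses

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the following holds for all span runs in $\mathbb B$, of any length. If the per-example GT matrix has row space $V$, rank $r\ge1$ and pivot size $\gamma$, then*
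$$\sup_{\theta\in V\cap\mathbb B}\mathrm{err}(\theta)\le C\sqrt{\frac{r^3\ln(2/\gamma)+r^2\ln m+\ln(1/\delta)}{m_{\rm eff}}}.$$

**Theorem 3.** *Let $k,m\ge2$ and $q\ge1$ be integers, and put $M=k^3q$. There are a horizon $T\le(km)^{Cq}$ and a dataset with $M$ equally frequent types of examples, in dimension $O(kM\ln m)$, with the following properties. The losses satisfy Assumption 1, equal 1 at the origin, and lie in $[1/2,3/2]$ on $\mathbb B$. On every equally weighted subset of size $m$, GD with $\eta=1$ satisfies:*

1. *The run stays in $\mathbb B$. Its per-example GT matrix has rank $3k+2$ and pivot size at least $(km)^{-Cq}$.*
2. *Both the per-example and the averaged GT matrix have stable rank at most 2.*
3. *If type $h$ occurs $N_h$ times in the subset, then $\mathrm{err}(\theta_T)\ge c\sum_h|N_h/m-1/M|$.*

*In particular, every such subset has error at least $c$ when $m\le M/2$. A uniform sample has error at least $\frac c8\min\{1,\sqrt{M/m}\}$ with probability at least $1-e^{-\min\{m,M\}/128}$.*

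For these runs and constant $\delta$, the numerator in Theorem 2 is $O(M\ln(km))$. The two theorems thus agree up to one logarithm in sample size, for every $q$. Taking $q=1$ gives the cubic law. Taking $k=2$ and large $q$ shows that the pivot size cannot be omitted.

**Where the three factors come from.** GD writes sample counts into a register with $k$ coordinates, using $kq$ digits per coordinate, and does so $k$ times. After each write, one new gradient direction records the register together with the previous record. Each new direction also magnifies differences by $q$ digits. The last direction therefore identifies all $k^3q$ counts.

**Consequence for stable rank.** All initial losses are equal, so loss stratification is uniform sampling on this dataset. Additive and relative errors are comparable. Hence smoothness does not suffice to extend the guarantee of [SRS] to the trajectory generated by the subset, even at stable rank two.

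**Remark 2.** One variant of the construction has constant error while the averaged GT matrix has rank at most five. This is why we use per-example gradients. Another has constant error with $r_{\rm num}\le2$ and $T=\mathrm{poly}(m)$, so Theorem 1 needs convexity.

### 4.3 Truncation Gives a Quadratic Bound

**Theorem 4.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 has the following property. Suppose all gradients $\nabla f_{z_a}(\theta_t)$ with $t<T$ lie within $\zeta/6$ of one subspace of dimension $r\ge1$, which may depend on the run. Then*
$$\sup_{\theta\in V\cap\mathbb B}\mathrm{err}(\theta)\le C\sqrt{\frac{r^2\ln^3(2m/\zeta)+\ln(1/\delta)}{m_{\rm eff}}}.$$

Rounding removes the long digit strings exploited in Theorem 3, which saves a factor of $r$.

## 5 Conclusion

The rank observed during training can certify a subset in any parameter dimension. For bounded GD runs on smooth losses, its exponent is one under convexity. In general it is three, given inverse-polynomial pivots. The certificates are informative only when the rank is small relative to the subset size, and our hard instance is not a standard architecture. We leave open the optimal dependence on $\epsilon$ in Theorem 1, the optimality of Theorem 4, and optimizers such as Adam that leave the gradient span.

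## A Other Related Works

**Low-rank data selection.** Cohen-Addad et al. (2026) approximate losses using low-rank structure of the data. Our subspace is instead generated by training on the sample. Carathéodory's theorem was used for gradient matching by Cosentino et al. (2020). We combine it with Maurey's sampling argument, Dudley's chaining, and the classical approximation of convex gradient flows by proximal steps.

**Generalization of gradient descent.** For smooth convex losses, stability gives an expected generalization gap of order $\eta T/m$ (Hardt et al., 2016). Theorem 1 replaces this linear dependence on time by an observed rank. Livni (2024) studies dependence on the ambient dimension for nonsmooth convex GD. Proposition 1 adapts coding ideas from Feldman (2016) and Burla & Livni (2026).

**Storing data in digits.** Abbe et al. (2021) show that sufficiently precise gradient methods can extract individual examples. Bit extraction also underlies the parameters-times-depth VC bounds of Bartlett et al. (2019). Theorem 3 draws on both ideas and on random Fourier features (Rahimi & Recht, 2007). To our knowledge, the linear and cubic laws for the observed rank are new.

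## B Proofs

### B.1 Proof of Lemma 1

Fix a code and condition on $(z_a)_{a\in I}$, which fixes $\psi$. Let $\mu_a$ be the mean of $\psi$ under the original law of $z_a$. Unbiasedness gives $\sum_aw_a\mu_a=\frac1n\sum_i\psi(i)$.

In $\sum_aw_a(\psi(z_a)-\mu_a)$, the positions in $I$ contribute at most $2b\sqrt{s/m_{\rm eff}}$ in absolute value, by Cauchy–Schwarz. By Hoeffding's inequality, the remaining sum exceeds $u$ in absolute value with probability at most $2e^{-m_{\rm eff}u^2/(2b^2)}$. Take a union bound over $\mathcal C$. ∎

### B.2 Proof of Theorem 1

Write $g_t=\nabla\tilde F(\theta_t)$, continuing GD beyond $T$ when needed. We use two standard facts about convex functions $G$ with 1-Lipschitz gradient. The first is cocoercivity:
$$\langle\nabla G(x)-\nabla G(y),x-y\rangle\ge\|\nabla G(x)-\nabla G(y)\|^2.$$
The second is the GD bound, valid for every comparison point $y$:
$$\tilde F(\theta_t)-\tilde F(y)\le\|y\|^2/(2\eta t).\tag{1}$$

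**Lemma 2.** *The norms $\|g_t\|$ are nonincreasing. For even $t\ge2$, $\|g_t\|\le\sqrt2\|\theta_t\|/(\eta t)$. For integers $\ell\ge1$ and $u,u'\in[s,s+\ell]$,*
$$\|g_u-g_{u'}\|\le4\sqrt{\|g_s\|^2-\|g_{s+2\ell}\|^2}.$$

*Proof.* Cocoercivity and $\eta\le1$ give $\langle g_t,g_{t+1}\rangle\ge\|g_{t+1}\|^2$, so the norms are nonincreasing. Convexity then gives $\tilde F(\theta_t)-\tilde F(\theta_{t+1})\ge\eta\|g_{t+1}\|^2$. Thus, for $u<e$,
$$\eta(e-u)\|g_e\|^2\le\tilde F(\theta_u)-\tilde F(\theta_e)\le\eta\sum_{v=u}^{e-1}\langle g_u,g_v\rangle,\tag{2}$$
where the second inequality is convexity at $\theta_u$. Take $u=t/2$ and $e=t$, and apply (1) at time $t/2$ with $y=\theta_t$. This proves the second claim.

For the third, put $e=s+2\ell$ and $\Delta=\|g_s\|^2-\|g_e\|^2$. Expanding squares and using (2) gives
$$\sum_{v=u}^{e-1}\|g_v-g_u\|^2\le2(e-u)\Delta\le4\ell\Delta .$$
So $g_u$ is within $2\sqrt\Delta$ of the mean of $g_{s+\ell},\dots,g_{e-1}$. The same holds for $g_{u'}$. ∎

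**Lemma 3.** *Put $\Lambda=\log_2(2T)$. Let $r\ge1$, and let $K\ge2$ be a power of two. There is a fixed family of at most $\exp(CK\Lambda r\ln(2mT))$ decoders, each reading at most $CK\Lambda r$ sample positions, with this property. If the run stays in $\mathbb B$ and $r_{\rm num}\le r$, some decoder outputs $\hat\theta\in\mathbb B$ with $\|\hat\theta-\theta_T\|\le8\Lambda/\sqrt K$.*

*Proof.* Put $\tau=\eta T$. For a probability vector $\nu$ on $[m]$, write $F_\nu=\sum_a\nu_af_{z_a}$.

*Partition.* Split $[0,\min\{K,T\}]$ into unit intervals, called early intervals. For $K\le2^j<T$, split $[2^j,2^{j+1}]$ into $K$ intervals of length $\ell=2^j/K$, truncating at $T$. Call these late intervals. There are at most $K\Lambda$ intervals in total.

For an interval $[s,t]$ put $\lambda=\eta(t-s)$. The *defect* of a late interval is $\|\theta_s-\theta_t-\lambda g_t\|$. By Lemma 2, it is at most $4\eta\ell\sqrt{\Delta_s}$, where $\Delta_s=\|g_s\|^2-\|g_{s+2\ell}\|^2$. Within one dyadic block, $\sum_s\Delta_s\le2\|g_{2^j}\|^2$. The defects in that block therefore sum to at most
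$$4\eta\ell\sqrt{2K}\,\|g_{2^j}\|\le8/\sqrt K.\tag{3}$$

*Sparse gradients.* Fix the sample and a time $t$. Consider the probability vectors $\nu$ for which $\nabla F_\nu(\theta_t)$ and $g_t$ have the same projection on $V_t$. They form a polytope containing $w$, whose vertices have at most $r+1$ nonzero entries. Choose a random vertex with mean $w$. Its gradient is unbiased for $g_t$. By Jensen's inequality and Definition 2, its variance is at most $\tau^{-2}$.

Replace this vertex by the empirical distribution of $4T^2$ independent draws from it. This preserves unbiasedness and adds variance at most $T^{-2}\le\tau^{-2}$. Call the result an *atom*. There are at most $(m(4T^2+1))^{r+1}$ possible atoms.

For each interval $[s,t]$, let $\nu$ be the average of $\lceil K\lambda/\tau\rceil$ fresh independent atoms. Use time $t^*=s$ for early intervals and $t^*=t$ for late ones. The error $\xi=\lambda(\nabla F_\nu(\theta_{t^*})-g_{t^*})$ has mean zero and
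$$\mathbb E\|\xi\|^2\le2\lambda/(K\tau).\tag{4}$$
Since $\sum\lambda=\tau$, at most $2K\Lambda$ atoms are used. Their list specifies the decoder, which gives the stated counts.

*Decoding.* Start from $x=0$. On an early interval, replace $x$ by $x'=x-\eta\nabla F_\nu(x)$. On a late interval, replace it by
$$x'=\mathrm{prox}_{\lambda F_\nu}(x):=\arg\min_y\{\lambda F_\nu(y)+\tfrac12\|y-x\|^2\}.$$
Let $e=x-\theta_s$, which is independent of $\xi$.

On an early interval, put $h=\eta(\nabla F_\nu(x)-\nabla F_\nu(\theta_s))$. Cocoercivity gives $\langle e,h\rangle\ge\|h\|^2$, so
$$\|x'-\theta_t\|^2=\|e-h-\xi\|^2\le\|e\|^2-2\langle e,\xi\rangle+2\|\xi\|^2.$$

On a late interval, $\theta_t=\mathrm{prox}_{\lambda F_\nu}(\theta_t+\lambda\nabla F_\nu(\theta_t))$. Proximal maps of convex functions are nonexpansive. Hence $\|x'-\theta_t\|$ is at most $\|e-\xi\|$ plus the defect.

In both cases, the root mean square error $E$ becomes at most $\sqrt{E^2+2\mathbb E\|\xi\|^2}$ plus the defect, taken to be zero on early intervals. By induction, (3) and (4), its final value is at most
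$$\frac{8\log_2T}{\sqrt K}+\frac2{\sqrt K}\le\frac{8\Lambda}{\sqrt K}.$$
Some list of atoms has error no larger than this. Projecting its output onto $\mathbb B$ cannot increase the error. ∎

**Completing the proof.** Put $\mathcal L=\ln(2mT/\delta)$ and $J=\lceil\log_2m\rceil$, and fix $r\le m$. Let $\hat\theta_0=0$. For $1\le j\le J$, let $\hat\theta_j$ be supplied by Lemma 3 with $K=2^j$. Then
$$|f_i(\hat\theta_j)-f_i(\hat\theta_{j-1})|\le b_j:=40\Lambda2^{-j/2}.$$
Apply Lemma 1 to all pairs of decoders at levels $j-1$ and $j$, clipping their loss differences to $[-b_j,b_j]$. Use failure probability $\delta/((J+1)mT)$. The sampling error of each increment is at most
$$Cb_j\sqrt{2^j\Lambda r\mathcal L/m_{\rm eff}}\le C\mathcal L^2\sqrt{r/m_{\rm eff}}.$$
Lemma 1 also gives $\mathrm{err}(0)\le C\sqrt{\mathcal L/m_{\rm eff}}$. Replacing $\hat\theta_J$ by $\theta_T$ costs at most $32\Lambda/\sqrt m$. Summing these bounds proves the claim at time $T$.

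The argument applies to every horizon $t\le T$, since $(\eta T)^{-2}\le(\eta t)^{-2}$. Finally, $r_{\rm num}\le m$ always holds, so a union bound over $j$, $r$ and $t$ finishes the proof. ∎

### B.3 Proof of Proposition 1

Let $n=2m$. Choose unit vectors $c_A\in\mathbb R^{O(n)}$, indexed by $A\subseteq[n]$, with pairwise inner products at most $1/2$. Normalized random sign vectors provide such a family. Define
$$u_A=\tfrac14\big(c_A,\mathbf 1_A/\sqrt n\big),\qquad v_i=\big(0,e_i-\tfrac1{2m}\mathbf 1\big),\qquad \mathcal K_i=\mathrm{conv}(\{0\}\cup\{u_A:i\in A\}).$$
Put $\kappa=1/(8m\sqrt n)$, $\beta=\kappa/1000$, and
$$f_i(\theta)=\tfrac12\mathrm{dist}(\theta,\mathcal K_i)^2-\beta\langle v_i,\theta\rangle.$$
Since $\|v_i\|\le1$, these convex losses satisfy Assumption 1.

Let $S$ be the set of sampled indices and $\bar v$ the sample mean of the $v_i$. The second block of $\bar v$ is at least $1/(2m)$ on $S$ and equals $-1/(2m)$ elsewhere. Thus $\langle\bar v,u_S-y\rangle\ge\kappa$ for $y=0$ and for $y=u_A$ with $A\ne S$. The hull $\mathcal K$ of $0$ and all the $u_A$ has diameter at most 1. Consequently $\langle\bar v,u_S-y\rangle\ge\kappa\|u_S-y\|$ on $\mathcal K$.

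Let $y$ be the projection of $\theta$ on $\mathcal K$, and put $D=\|\theta-y\|$. Then
$$\tilde F(\theta)-\tilde F(u_S)\ge\tfrac12D^2-\beta D+\beta\kappa\|y-u_S\|.$$
If the left side is at most $\beta^2/2$, then $D\le3\beta$ and $\|y-u_S\|\le\beta/\kappa$, so $\|\theta-u_S\|\le0.002$. By (1), this applies to $\theta_T$ for $T=\lceil\beta^{-2}\rceil$. It also applies to a minimizer $\theta^*$, which exists by coercivity. GD steps are nonexpansive and fix $\theta^*$, so $\|\theta_t\|\le2\|\theta^*\|<1$.

For $i\notin S$, testing against $(c_S,0)$ gives $\mathrm{dist}(u_S,\mathcal K_i)\ge1/8$. At least half the indices lie outside $S$. Hence $F(\theta_T)\ge0.12^2/4-\beta$, whereas $\tilde F(\theta_T)\le0.002^2/2+\beta$. The difference exceeds $0.003$. ∎

### B.4 Proof of Theorem 2

First fix $r$ and a lower bound $\gamma$ on the pivot size, and put $A=3/\gamma$. Write the pivots as $g_j=\nabla f_{z_{a_j}}(x_j)$ for $1\le j\le r$. Let $x_{r+1}$ be any point of $V\cap\mathbb B$. The span condition gives
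$$x_k=\sum_{j<k}c_{kj}g_j\qquad(1\le k\le r+1).$$

*Coefficient size.* For fixed $k$, put $y_j=\sum_{l\le j}c_{kl}g_l$. The pivot condition gives $\gamma|c_{kj}|\le\|y_j\|$. Hence $\|y_{j-1}\|\le\|y_j\|+2|c_{kj}|\le A\|y_j\|$. Since $\|y_{k-1}\|\le1$, we obtain $|c_{kj}|\le A^{k-j}$.

*Decoding.* Round each coefficient toward zero to a multiple $\hat c_{kj}$ of $\rho=(rm(2A)^{r+1})^{-1}$. From these numbers and the examples at positions $a_1,\dots,a_r$, compute
$$\hat x_k=\mathrm{Proj}_{\mathbb B}\Big(\sum_{j<k}\hat c_{kj}\nabla f_{z_{a_j}}(\hat x_j)\Big).$$
By smoothness, the errors $e_k=\|\hat x_k-x_k\|$ satisfy
$$e_k\le\sum_{j<k}A^{k-j}e_j+2r\rho.$$
Induction gives $e_k\le(2A)^kr\rho$, so $e_{r+1}\le1/m$.

*Counting.* The logarithm of the number of codes is at most
$$r\ln m+\tfrac{r(r+1)}2\ln(3A^r/\rho)\le C\big(r^3\ln(2/\gamma)+r^2\ln m\big).$$
Apply Lemma 1 with $s=r$ and $b=5/2$. Passing from $\hat x_{r+1}$ to $x_{r+1}$ costs at most $4/m$.

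To cover all ranks and pivot sizes, use $\gamma=2^{-u}$ and failure probability $\delta/(4r^2u^2)$ for all integers $r,u\ge1$. The extra logarithms are absorbed in the bound. ∎

### B.5 Proof of Theorem 3

We allow a register of any dimension $p$, with $M=pk^2q$ types $h=(l,j,i)\in[k]\times[p]\times[kq]$. The theorem is the case $p=k$. A subset determines a histogram $N=(N_h)$, and there are at most $(m+1)^M$ histograms. Put
$$J=\lceil256M\ln(m+1)\rceil,\qquad\Gamma=2(m+1)^q,\qquad T_0=\lceil C_1k^2\Gamma^2J^2\rceil,$$
where $C_1$ is a sufficiently large absolute constant.

**Lemma 4.** *Let $X\subset\mathbb R^D$, where $D\le3J$ and $|X|\le e^{J/256}$. There is a smooth map $\Phi:\mathbb R^D\to\mathbb R^{2J}$ with $\|\Phi\|\equiv1$, first derivative bounded by $3J$, second derivative bounded by $9J^2$, and*
$$\|\Phi(x)-\Phi(x')\|\ge\tfrac12\min\{1,\|x-x'\|\}\qquad(x,x'\in X).$$

*Proof.* Take independent standard Gaussian vectors $\omega_j$ and set
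$$\Phi(x)=J^{-1/2}(\cos\langle\omega_j,x\rangle,\sin\langle\omega_j,x\rangle)_{j\le J}.$$
With probability at least $2/3$ we have $\sum_j\|\omega_j\|^2\le9J^2$, which gives the derivative bounds.

For a pair at distance $s>0$, let $Y_j=4\sin^2(\langle\omega_j,x-x'\rangle/2)/\min\{1,s^2\}$. Then
$$\mathbb EY_j=\frac{2(1-e^{-s^2/2})}{\min\{1,s^2\}}\ge\frac34,\qquad\mathbb EY_j^2\le16.$$
The mean of $J$ i.i.d. nonnegative variables falls $u$ below its expectation with probability at most $e^{-Ju^2/(2\mathbb EY^2)}$. So the mean of the $Y_j$ is below $1/4$ with probability at most $e^{-J/128}$. The union bound over pairs is at most $1/2$, and both requirements hold together with positive probability. ∎

**Step 1: encoding a histogram.** Start with $v^0=\mathbf 1/T_0\in\mathbb R^p$ and $y^0=0\in\mathbb R^{2J}$. For $l=1,\dots,2k$, define
$$v^l=v^{l-1}+\frac1m\sum_{j,i}N_{(l,j,i)}(m+1)^{-i}e_j,\qquad y^l=\Phi_l(\Gamma v^l,\Gamma y^{l-1}).\tag{5}$$
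The sum is empty for $l>k$. Choose each $\Phi_l$ in turn by Lemma 4, applied to its inputs over all histograms. Put $u(N)=y^{2k}$. We claim that
$$\|u(N)-u(N')\|\ge1/2\qquad(N\ne N').\tag{6}$$

Let $l\le k$ be the first round whose counts differ. Uniqueness of base-$(m+1)$ expansions shows that the two values of $v^l$ differ by at least $(m+1)^{-kq-1}$. Each application of a map $\Phi$ turns an input separation $\Delta$ into a separation of at least $\min\{1/2,(m+1)^q\Delta\}$. There are at least $k+1$ applications from round $l$ onward. This proves (6).

**Step 2: making GD compute the encoding.** Use a scalar clock $s$ and variables $x=(v,y_1,\dots,y_{2k},y_*)$, with the convention $y_0=0$. For each type $h$, list functions $Q_{0,h},\dots,Q_{T_1-1,h}$ of $x$ in this order:

1. The zero function, once.
2. The coordinates $v_1,\dots,v_p$, once each.
3. For each $l=1,\dots,2k$:
   - If $l\le k$, list $T_0$ copies of a *write* function. It is $(m+1)^{-i}v_j$ if $h=(l,j,i)$, and zero if $h$ belongs to another round.
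   - List $T_0$ copies of the *record* function $\langle y_l,\Phi_l(\Gamma v,\Gamma y_{l-1})\rangle$.
4. The function $\langle y_*,y_{2k}\rangle$, once.

Thus $T_1=2+p+3kT_0$. Fix a smooth $b:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Define
$$U_h(s,x)=-s-\frac1{T_0}\,b\Big(\frac{\|x\|}{12k}\Big)\sum_{t<T_1}b(s-t)Q_{t,h}(x).$$
At most one summand is active at any point. On $\|x\|\le6k$, each $Q_{t,h}$ and its first two derivatives are bounded by $Ck^2\Gamma^2J^2$. For large $C_1$, therefore, $\|\nabla^2U_h\|\le1/2$ and $\|\nabla U_h\|\le2$ everywhere.

At an integer clock value $s=t<T_1$ with $\|x\|<3k$, a unit GD step on the sample average is exactly
$$s\leftarrow s+1,\qquad x\leftarrow x+\frac1{T_0}\sum_h\frac{N_h}m\nabla Q_{t,h}(x).$$
Item 2 creates $v^0$, and the write steps perform the register updates in (5).

During the record steps, $y_l$ is a multiple of the current value of $\Phi_l$. Since $\|\Phi_l\|\equiv1$, we have $(D\Phi_l)^\top\Phi_l=0$. The gradient with respect to $(v,y_{l-1})$ thus vanishes, and those variables stay fixed. After $T_0$ steps, $y_l=y^l$.

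Throughout, $\|v\|\le2$ and $\|x\|^2\le5+2k<9k^2$, so this description is valid by induction. The block $y_*$ is zero until item 4 sets it to $u(N)/T_0$. For $s\ge T_1$, we have $U_h=-s$.

**Step 3: turning the encoding into error.** Put $\sigma_h(N)=\mathrm{sign}(N_h/m-1/M)$ and define
$$\Omega_h(w)=2+\sum_N\sigma_h(N)\,b(2\|w-u(N)\|),\qquad\phi(\rho)=\int_0^\rho t(1-2t)_+\,dt.$$
Set $H_h(y)=-c_0\,\phi(\|y\|)\,\Omega_h(y/\|y\|)$, with $H_h(0)=0$.

By (6), at most one bump is nonzero at any point. Hence $1\le\Omega_h\le3$, and its first two derivatives are bounded by absolute constants. For $j=0,1,2$, the $j$th derivatives of $\phi(\|y\|)$ and $\Omega_h(y/\|y\|)$ are $O(\|y\|^{2-j})$ and $O(\|y\|^{-j})$, respectively. So $H_h$ is continuously differentiable, with Hessian $O(c_0)$ away from $\|y\|\in\{0,1/2\}$. Fix an absolute $c_0\le1/3$ that makes $\nabla H_h$ $1/2$-Lipschitz.

The losses are
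$$f_h(\theta)=1+\alpha^2U_h(\theta/\alpha)+H_h(y_*),$$
where $y_*$ now denotes the last block of $\theta$. Set $\alpha=c_1/T_1$ and $T=T_1+\lceil(4/c_0)\ln(T_0/\alpha)\rceil$. A sufficiently small absolute $c_1$ ensures
$$\alpha(T+1+3k)\le c_0^2/1024.\tag{7}$$
Assumption 1 holds, $f_h(0)=1$, and $|f_h-1|\le2\alpha+1/24$ on $\mathbb B$.

Since $\nabla H_h(0)=0$, the first $T_1$ GD steps are those of Step 2, scaled by $\alpha$. Afterwards, only the clock and $y_*$ move. The function $\Omega_h$ is constant near $u(N)$, so $y_*=\rho\,u(N)$. The radius starts at $\alpha/T_0$ and follows
$$\rho\leftarrow\rho+c'\rho(1-2\rho),\qquad c'=c_0\Big(2+\sum_h\tfrac{N_h}m\sigma_h(N)\Big)\in[c_0,1].$$
It increases, never exceeds $1/2$, and grows by a factor of at least $1+c_0/2$ while below $1/4$. Thus $\rho_T\ge1/4$. By (7), the run stays in $\mathbb B$. Since $\phi(1/4)=1/48$,
$$F(\theta_T)-\tilde F(\theta_T)=c_0\phi(\rho_T)\sum_h\Big|\frac{N_h}m-\frac1M\Big|\ge\frac{c_0}{48}\sum_h\Big|\frac{N_h}m-\frac1M\Big|.$$

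**Step 4: ranks and sizes.** All per-example gradients lie in the span of these orthonormal directions:

- the clock direction;
- the $p$ register coordinates;
- $y^l$ in block $l$, for $l\le2k$;
- $u(N)$ in the last block.

They enter one at a time. The first pivot has size $\alpha$, and the others have size $\alpha/T_0$. The rank is therefore $p+2k+2$. For $p=k\ge2$, both $T$ and $T_0/\alpha$ are at most $(km)^{Cq}$. The dimension is $1+p+2J(2k+1)=O(kM\ln m)$.

Each row's component orthogonal to the last direction has norm at most $2\alpha$. Since $\rho$ at most doubles per step, it lies in $[1/8,1/4)$ at some time. At that time, every row and their average have a component of size at least $c_0/16$ along the last direction. By (7), both stable ranks are at most
$$1+\frac{4\alpha^2(T+1)}{(c_0/16)^2}\le2.$$

**Step 5: the histogram error.** Let $Y=\sum_h|N_h/m-1/M|$. If $m\le M/2$, at least half the types are absent, and $Y\ge1$.

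Under uniform sampling, $Z=N_h-m/M$ has variance $\mu\ge m/(2M)$ and fourth moment at most $\mu+3\mu^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\tfrac12\min\{\mu,\sqrt\mu\}.$$
Hence $\mathbb EY\ge\frac14\min\{1,\sqrt{M/m}\}$. Changing one draw changes $Y$ by at most $2/m$. McDiarmid's inequality now gives the stated probability. ∎

**The variants in Remark 2.** For the first, take $k=q=1$ and $p=2m$, omit item 2, and set $v^0=0$. The averaged gradients span the clock, one write direction, two record directions and the final direction. For the second, take $p=q=1$ and $k=\lceil\sqrt{2m}\rceil$. At each time, the per-example gradients span at most two dimensions. Both variants have $M\ge2m$, so their error is at least $c_0/48$.

### B.6 Proof of Theorem 4

We may assume $r\le m$, since $\mathrm{err}\le5$ on $\mathbb B$.

*Number of directions.* Suppose the algorithm appends $k\ge2r$ directions. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of the matrix of the $k$ gradients that triggered them. Their product equals the product of the successive residual norms, so it exceeds $\zeta^k$.

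Each such gradient has norm at most 2 and, by smoothness, lies within $\zeta/3$ of the assumed subspace. Thus $\sigma_1\le2\sqrt k$ and $\sum_{j>r}\sigma_j^2\le k\zeta^2/9$. The arithmetic–geometric mean inequality gives
$$\zeta^k\le(2\sqrt k)^r(\zeta/2)^{k-r}.$$
It follows that $k\le Cr\ln(2r/\zeta)$. This bound also holds when $k<2r$.

*Counting.* Given the preceding directions, each new one is determined exactly by a sampled example, the basis size at the time of rounding, and at most $k$ integers of magnitude at most $6k/\zeta$. This gives at most $mk(13k/\zeta)^k$ choices per direction. Add the coordinates of a point from a $1/m$-net of the unit ball of $\mathbb R^k$, of size at most $(3m)^k$. Invalid descriptions decode to zero.

The logarithm of the number of codes is $O(k^2\ln(2(k+1)/\zeta)+k\ln m)$, and each reads at most $k$ positions. Apply Lemma 1 for every $k\ge0$, with failure probability $\delta/(2(k+1)^2)$. Add the net error $4/m$ and substitute the bound on $k$. ∎
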